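Claude

*Autonomous unpublished manuscript*

UDC 517.982

MATHEMATICS

# UNSTABLE EXTREMAL PROBLEMS AND A CENTER FOR WEAKLY COMPACT CONVEX SETS

**Abstract.** We assign a center to every nonempty weakly compact convex set in a real Banach space. The center commutes with affine isometries and dilations, is continuous in the Hausdorff metric, and converges strongly along every decreasing sequence of such sets. Quasiconvex lower semicontinuous problems on weakly compact convex sets can therefore be regularized without an origin and without any condition on the unit sphere. The limit can be made to depend on the solution set alone, with translations respected, exactly in spaces with the Schur property. If only linear isometries must be respected, this is possible in every reflexive space but not in $L_1[0,1]$.

**1.** The subject of this note is the extremal problem

$$\inf_{x\in M}F(x)=F_0. \tag{1}$$

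Here $M$ is a closed convex subset of a real Banach space $X$, the real functional $F$ is quasiconvex and lower semicontinuous, and the set $\Omega_0$ of minimizers is nonempty. A minimizing sequence need not approach $\Omega_0$, and the purpose of regularization ⁽¹⁾ is to produce one that does. V. F. Sholokhovich ⁽²⁾ takes the element of least norm from each of the sets

$$\Omega_\delta=\{x\in M:\ F(x)\le F_\delta+\delta\}, \tag{2}$$

where $F_\delta$ approximates $F_0$. For strictly convex reflexive $X$ he shows that these elements converge strongly in all problems (1) exactly when $X$ is an $E$-space, that is, when weak and strong convergence of sequences agree on the unit sphere.

This rule relies on the position of the origin and on the shape of the sphere. We ask whether either is needed: *can a point be chosen in $\Omega_\delta$, using only the affine and metric structure of that set, so that the chosen points converge strongly?*

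The known tools give parts of an answer. Every reflexive space can be renormed as an $E$-space ⁽³⁾. In the separable case the new norm can keep all linear isometries ⁽⁴⁾. The origin, however, remains, and $L_1[0,1]$ and $C[0,1]$ have no isometry-invariant strictly convex renorming at all (see ⁽⁵⁾ and, for recent work, ⁽⁶⁾).

Chebyshev centers need no origin, and in a uniformly convex space the centers of the tails of a bounded sequence converge ⁽⁷⁾. In general they fail to single out a point: every point of $\overline{\operatorname{conv}}\{e_n\}\subset c_0$ is a relative Chebyshev center of that set. The center of Brodskii and Milman ⁽⁸⁾ requires normal structure. The Ryll-Nardzewski theorem (see ⁽⁹⁾) gives a symmetric point in any weakly compact convex set, but says nothing about its dependence on the set. Michael's theorem ⁽¹⁰⁾ gives a continuous choice, but neither symmetry nor convergence. The Steiner point has all the desired properties in Euclidean space, but has no continuous extension to infinite dimensions ⁽¹¹⁾.

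We show that for weakly compact sets the answer is affirmative in every Banach space (Sec. 3). We then examine when the limit can depend on $\Omega_0$ alone, as it does in ⁽²⁾ (Sec. 4). The proofs occupy Secs. 5–7.

**2.** We write $U$ for the closed unit ball, $\rho(x,A)$ for the distance from a point to a set, and $d(A)$ for the diameter. The family of nonempty weakly compact convex subsets of $X$ is $\mathcal W=\mathcal W(X)$. For $A,B\in\mathcal W$ and $f\in X^*$ put

$$h(A,f)=\max_{x\in A}f(x),\qquad \beta(A,B)=\sup_{x\in A}\rho(x,B)=\sup_{\|f\|\le1}\,[h(A,f)-h(B,f)].$$

The set $B+\eta U$ is closed and convex, and $\beta(A,B)\le\eta$ means $A\subset B+\eta U$. The sublevel sets $\Omega(\lambda)=\{x\in M:F(x)\le\lambda\}$ are closed and convex. In (2) we assume the strict inequality $|F_\delta-F_0|<\delta$.

A **rule** on a family of sets assigns to each set one of its points. A **similarity** is an affine bijection between convex sets, possibly in different spaces, that multiplies all distances by the same positive number. A sequence $C_n\in\mathcal W$ is **almost decreasing** if

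$$\lim_{n\to\infty}\ \limsup_{m\to\infty}\ \beta(C_m,C_n)=0 .$$

Decreasing sequences have this property, and so do sequences that converge in the Hausdorff metric.

Nonempty closed convex sets $C_n$ **converge in the sense of Mosco** to $C$ if two conditions hold: each $x\in C$ is a strong limit of points $x_n\in C_n$, and each weak limit of points $x_{n_k}\in C_{n_k}$ lies in $C$. The space $X$ has the **Schur property** if its weakly convergent sequences converge strongly.

Besides the theorems of Krein and Eberlein–Šmulian, we use two known facts about a set $C\in\mathcal W$.

(A) For every $\varepsilon>0$ there are $f\in X^*$ and $\gamma>0$ such that the slice $\{x\in C:f(x)>h(C,f)-\gamma\}$ has diameter less than $\varepsilon$ (see ⁽¹²⁾, Ch. 5).

(B) Every continuous affine function on $C$ is a uniform limit on $C$ of functions $f+\mathrm{const}$ with $f\in X^*$. This is the standard approximation theorem for compact convex sets (⁽¹³⁾, Sec. 4). It applies because a continuous affine function on $C$ has closed convex sublevel and superlevel sets, and so is weakly continuous.

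**3.** Our main result is the following.

**Theorem 1.** *To every nonempty weakly compact convex set $C$ in a real Banach space one can assign a point $c(C)\in C$, its center, so that:*

*a) $c(gC)=g(c(C))$ for every similarity $g$ of $C$ onto another such set;*

*b) $c(C_n)$ converges strongly for every almost decreasing sequence $C_n\in\mathcal W(X)$;*

*c) $c$ is continuous on $\mathcal W(X)$ in the Hausdorff metric.*

By a), the center does not depend on the ambient space. It is also a common fixed point of all affine isometries of $C$ onto itself. Thus the Ryll-Nardzewski point for isometries can be chosen continuously in the set.

**Theorem 2.** *Let $X$ be any real Banach space, and suppose that in problem (1) the set $\Omega(\lambda)$ is weakly compact for some $\lambda>F_0$. Then there is a point $x_*\in\Omega_0$ such that $c(\Omega_\delta)\to x_*$ strongly as $\delta\to0$, for every choice of the numbers $F_\delta$. More generally, $c(C_n)\to x_*$ whenever the sets $C_n\in\mathcal W$ satisfy*

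$$\Omega(\lambda_n)\subset C_n+\eta_nU,\qquad C_n\subset\Omega(\mu_n)+\eta_nU, \tag{3}$$

*where $\lambda_n,\mu_n>F_0$, $\ \lambda_n,\mu_n\to F_0$ and $\eta_n\to0$.*

Condition (3) covers inexact data. If $\tilde F$ is quasiconvex and lower semicontinuous with $|\tilde F-F|\le\delta$ on $M$, then $\{x\in M:\tilde F(x)\le\inf_M\tilde F+3\delta\}$ lies between $\Omega(F_0+\delta)$ and $\Omega(F_0+5\delta)$. The construction of $c$ is transfinite, and we claim neither a rate of convergence nor a numerical procedure.

Weak compactness cannot be replaced by boundedness. The set of probability vectors in $\ell_1$ is preserved by all permutations of the coordinates, and none of its points is fixed by them all.

Nor can unbounded sets be admitted, even in Hilbert space and even if they contain no lines. Let $K=\{x\in\ell_2:\sum_j16^{-j}x_j^2\le1\}$. For $n\ge2$ both $2^{-n}K$ and $e_n+2^{-n}K$ decrease to $\{0\}$. A rule commuting with translations picks from them points that differ by $e_n$, so it cannot converge on both sequences.

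**4.** In ⁽²⁾ the limit is the normal solution, which is determined by $\Omega_0$. Accordingly, call a rule $\sigma$ **normal** if

$$\sigma(C_n)\to\sigma\Big(\bigcap_n C_n\Big)\quad\text{strongly}$$

for every decreasing sequence in its domain with nonempty intersection. Every such sequence consists of sublevel sets of a problem (1): take $M=C_1$ and $F(x)=\inf\{1/n:x\in C_n\}$.

**Theorem 3.** *For a real Banach space $X$ the following are equivalent:*

*a) some normal rule on $\mathcal W(X)$ commutes with translations;*

*b) the center $c$ is a normal rule on $\mathcal W(X)$;*

*c) $X$ has the Schur property.*

In an infinite-dimensional reflexive space, then, strong convergence needs no origin, but a normal solution cannot respect translations. Fixing an origin does not always restore a symmetric normal solution.

**Theorem 4.** *No normal rule on $\mathcal W(L_1[0,1])$ commutes with all surjective linear isometries.*

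In reflexive spaces it does, and unbounded sets are allowed. The $E$-property becomes unnecessary once the norm may exceed its minimum by an arbitrarily small factor.

**Theorem 5.** *For a real Banach space $X$ and a number $\theta>0$ the following are equivalent:*

*a) on the nonempty closed convex subsets of $X$ there is a normal rule $P$ with $\|P(C)\|\le(1+\theta)\rho(0,C)$;*

*b) there is such a rule which also commutes with surjective linear isometries and with the maps $x\mapsto\lambda x$, $\lambda>0$, and satisfies $P(C_n)\to P(C)$ strongly whenever $C_n\to C$ in the sense of Mosco;*

*c) $X$ is reflexive.*

For the rule in b) we have $P(\Omega_\delta)\to P(\Omega_0)$ in every problem (1), since $\Omega_\delta\to\Omega_0$ in the sense of Mosco. Without the symmetry requirement, b) follows for reflexive spaces from the renorming in ⁽³⁾ and Tsukada's theorem ⁽¹⁴⁾ on the convergence of metric projections. With it, b) follows for separable reflexive spaces from ⁽⁴, ¹⁴⁾. The new case is the nonseparable symmetric one, and our proof uses no renorming.

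**5.** We now construct the center. The derived sets below are a midpoint version of those used by Lancien ⁽⁴⁾, and the idea of shrinking a set transfinitely to a symmetric point goes back to ⁽⁸⁾. Convergence will come from the well-ordering of the ordinals, and continuity from averaging over the parameter of the derivation.

For $C\in\mathcal W$ and $\varepsilon>0$ put $C^0_\varepsilon=C$ and

$$C_\varepsilon^{\alpha+1}=\overline{\operatorname{conv}}\Big\{\tfrac12(x+y):\ x,y\in C^\alpha_\varepsilon,\ \|x-y\|\ge\varepsilon\Big\},$$

taking intersections at limit ordinals.

Suppose $C^\alpha_\varepsilon\ne\varnothing$, and choose $f,\gamma$ for this set by (A). Of two points at distance at least $\varepsilon$, one lies outside the slice. Hence $f\le h(C^\alpha_\varepsilon,f)-\gamma/2$ on $C^{\alpha+1}_\varepsilon$. The sets therefore decrease strictly until they become empty. By weak compactness this cannot first happen at a limit ordinal, so there is a last nonempty set. Denote it by $L(C,\varepsilon)$ and its index by $\alpha(C,\varepsilon)$. Since the next set is empty,

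$$d(L(C,\varepsilon))\le\varepsilon. \tag{4}$$

**Lemma 1.** *Let $A,B\in\mathcal W$ and $A\subset B+\eta U$, where $\eta\ge0$, and let $\varepsilon'\ge\varepsilon+2\eta$. Then $A^\alpha_{\varepsilon'}\subset B^\alpha_\varepsilon+\eta U$ for all $\alpha$. In particular $\alpha(A,\varepsilon')\le\alpha(B,\varepsilon)$, and in the case of equality $L(A,\varepsilon')\subset L(B,\varepsilon)+\eta U$.*

*Proof.* We use induction on $\alpha$. Let $x,y\in A^\alpha_{\varepsilon'}$ with $\|x-y\|\ge\varepsilon'$. Choose $x',y'\in B^\alpha_\varepsilon$ within $\eta$ of $x,y$. Then $\|x'-y'\|\ge\varepsilon$, so $\frac12(x+y)\in B^{\alpha+1}_\varepsilon+\eta U$. This set is closed and convex, which completes the successor step.

Let $\lambda$ be a limit ordinal and $x\in A^\lambda_{\varepsilon'}$. The sets $B^\alpha_\varepsilon\cap(x+\eta U)$, $\alpha<\lambda$, are nonempty, weakly compact and decreasing, so they have a common point. ∎

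Next we define the mean of a family of sets. Let $J$ be a bounded nondegenerate interval, and let $K(t)$, $t\in J$, be nonempty closed convex subsets of some $C\in\mathcal W$. Suppose that $J$ is a countable union of intervals, possibly degenerate, on each of which $K(t)$ is monotone. Then $t\mapsto h(K(t),f)$ is a bounded Borel function, and

$$\bar h(f)=\frac1{|J|}\int_J h(K(t),f)\,dt$$

is sublinear in $f$ and at most $h(C,f)$.

Every linear minorant of $\bar h$ is an element of $X^{**}$ lying in the weak* closure of $C$, which is $C$ itself. By the Hahn–Banach theorem, $\bar h$ is therefore the support function of a set $\bar K\in\mathcal W$ with $\bar K\subset C$. We call $\bar K$ the **mean** of the family. Since $d(\bar K)=\sup_{\|f\|\le1}[\bar h(f)+\bar h(-f)]$, its diameter does not exceed the mean value of any Borel majorant of $d(K(t))$.

By (B), $\bar K$ consists of the points $x\in C$ such that

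$$\varphi(x)\le\frac1{|J|}\int_J\max_{K(t)}\varphi\;dt$$

for all continuous affine functions $\varphi$ on $C$. Hence similarities carry means to means.

A monotone ordinal-valued function on an interval has only countably many level sets, and each is an interval. Indeed, choosing one point from each level set gives a set of reals that is well ordered by $<$ or by $>$, and such a set is countable. Lemma 1 with $A=B=C$ and $\eta=0$ shows that $\alpha(C,\cdot)$ is nonincreasing and that $L(C,\cdot)$ is monotone on each of its level sets. We may therefore define

$$T(C)=\text{the mean of }L(C,\varepsilon)\text{ over }0<\varepsilon<d(C),$$

with $T(C)=C$ for a single point. By (4),

$$T(C)\subset C,\qquad d(T(C))\le\tfrac12\,d(C). \tag{5}$$

**Lemma 2.** *If $\{C_n\}$ is almost decreasing, then so is $\{T(C_n)\}$.*

*Proof.* Since $d(C_m)\le d(C_n)+2\beta(C_m,C_n)$, the diameters $d(C_n)$ have a finite limit $d$. If $d=0$, the assertion follows from

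$$\beta(TC_m,TC_n)\le\beta(C_m,C_n)+d(C_n).$$

Let $d>0$ and suppose the assertion is false. Then there is $\gamma>0$ such that $\limsup_m\beta(TC_m,TC_n)>\gamma$ for infinitely many $n$. Call these $n$ bad.

Choose $n_1<n_2<\dots$ inductively, each so large that

$$d(C_{n_k})>0,\qquad \limsup_m\beta(C_m,C_{n_k})<2^{-k},\qquad \beta(C_{n_k},C_{n_{k-1}})<2^{1-k},$$

the last condition applying for $k\ge2$. For odd $k$ take $n_k$ bad. For even $k$ take $n_k$ among the infinitely many $m$ with $\beta(TC_m,TC_{n_{k-1}})>\gamma$. The sets $B_k=C_{n_k}$ then satisfy

$$B_{k+1}\subset B_k+2^{-k}U\ \text{ for all }k,\qquad \beta(TB_{k+1},TB_k)>\gamma\ \text{ for odd }k. \tag{6}$$

They all lie in one ball $RU$.

Put $s_k=2^{2-k}$ and $\alpha_k(t)=\alpha(B_k,t-s_k)$ for $t>s_k$. Since $s_k-s_{k+1}=2\cdot2^{-k}$, Lemma 1 gives $\alpha_{k+1}(t)\le\alpha_k(t)$. A nonincreasing sequence of ordinals is eventually constant. Hence each $t\in(0,d)$ belongs to all but finitely many of the sets

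$$I_k=\{t:\ s_k<t<d,\ \ \alpha_{k+1}(t)=\alpha_k(t)\}.$$

Each $I_k$ is a countable union of intervals. By dominated convergence, the measure of $(0,d)\setminus I_k$ tends to zero.

For $t\in I_k$ and $\|f\|\le1$, Lemma 1 gives

$$h\big(L(B_{k+1},t-s_{k+1}),f\big)\le h\big(L(B_k,t-s_k),f\big)+2^{-k}.$$

Integrate this inequality over $I_k$. For $i=k$ and $i=k+1$, the integral of $h(L(B_i,t-s_i),f)$ over $I_k$ differs from $d(B_i)\,h(TB_i,f)$ by at most $R$ times the measure of the symmetric difference of $I_k-s_i$ and $(0,d(B_i))$. This measure tends to zero, and $d(B_i)\to d>0$. Thus

$$h(TB_{k+1},f)\le h(TB_k,f)+o(1)\quad\text{uniformly in }\|f\|\le1 .$$

This means that $\beta(TB_{k+1},TB_k)\to0$, contrary to (6). ∎

*Proof of Theorem 1.* By (5), the sets $T^j(C)$, $j=0,1,\dots$, have exactly one common point. Call it $c(C)$.

A similarity $g$ with ratio $\lambda$ carries $C^\alpha_\varepsilon$ onto $(gC)^\alpha_{\lambda\varepsilon}$, and hence $T(C)$ onto $T(gC)$. Iteration gives a).

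Let $\{C_n\}$ be almost decreasing. For every $j$,

$$\|c(C_m)-c(C_n)\|\le\beta(T^jC_m,T^jC_n)+2^{-j}d(C_n).$$

The diameters are bounded, and $\{T^jC_n\}$ is almost decreasing by Lemma 2. Letting $m$, then $n$, then $j$ tend to infinity, we get $\lim_n\limsup_m\|c(C_m)-c(C_n)\|=0$. So $\{c(C_n)\}$ is a Cauchy sequence, which proves b).

If $C_n\to C$ in the Hausdorff metric, the sequence $C_1,C,C_2,C,\dots$ is almost decreasing. Hence c) follows from b). ∎

*Proof of Theorem 2.* Let (3) hold and fix $n$. For large $m$ we have $\mu_m\le\lambda_n$, so $\beta(C_m,C_n)\le\eta_m+\eta_n$. Thus $\{C_n\}$ is almost decreasing, and $c(C_n)$ converges.

Interlacing two sequences of type (3) gives a third, so all of them have the same limit $x_*$. For any $\delta_n\to0$, the sets $\Omega_{\delta_n}$ belong to $\mathcal W$ for large $n$ and satisfy (3) with $\eta_n=0$. Finally, $c(\Omega_\delta)\in\Omega_\delta$ and $F$ is lower semicontinuous, so $x_*\in\Omega_0$. ∎

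**6.** Theorems 3 and 4 rest on the behavior of a normal rule on segments.

**Lemma 3.** *If $\sigma$ is a normal rule on $\mathcal W$ and $u_n\to u$ weakly, then $\sigma([u,u_n])\to u$ strongly.*

*Proof.* Otherwise, after passing to a subsequence, $\|\sigma([u,u_n])-u\|>\gamma>0$ for all $n$. The sets

$$Q_m=\overline{\operatorname{conv}}\{u_k:k\ge m\},\qquad D_{n,m}=\operatorname{conv}(\{u_n\}\cup Q_m)$$

belong to $\mathcal W$ and contain $u$. Since $h(Q_m,f)\to f(u)$ for each $f$, as $m\to\infty$ they decrease to $\{u\}$ and to $[u,u_n]$ respectively. By normality there is $m(n)>n$ with $\|\sigma(D_{n,m(n)})-u\|>\gamma$.

Put $n_1=1$ and $n_{k+1}=m(n_k)$. Then $Q_{n_{k+1}}\subset D_{n_k,n_{k+1}}\subset Q_{n_k}$. So the sets $D_{n_k,n_{k+1}}$ decrease to $\{u\}$, while the points chosen from them stay farther than $\gamma$ from $u$. This contradicts normality. ∎

*Proof of Theorem 3.* The implication b) ⇒ a) follows from Theorem 1, a).

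Let $\sigma$ be as in a), and let $u_n\to0$ weakly. By Lemma 3,

$$u_n=\sigma([0,u_n])-\sigma([-u_n,0])\to0\quad\text{strongly},$$

which proves c).

Under c), every set in $\mathcal W$ is norm compact. A decreasing sequence of compact sets converges to its intersection in the Hausdorff metric, so b) follows from Theorem 1, c). ∎

*Proof of Theorem 4.* Let $v=2$ on $[0,\frac13)$ and $v=\frac12$ on $[\frac13,1]$. Let $\psi$ be the involution of $[0,1)$ that exchanges $[0,\frac13)$ and $[\frac13,1)$ by increasing affine maps, so that $\psi'=v$ almost everywhere. The linear isometry $x\mapsto v\cdot(x\circ\psi)$ exchanges the functions $1$ and $v$. A rule $\sigma$ commuting with it must satisfy $\sigma([1,v])=\frac12(1+v)$.

Extend $v$ with period one and put $v_n(t)=v(nt)$. Then $v_n\to1$ weakly and $\|v_n-1\|=\frac23$. Each $v_n$ is the image of $v$ under the isometry induced by a measure-preserving rearrangement of finitely many intervals, and this isometry fixes $1$. Hence $\sigma([1,v_n])=\frac12(1+v_n)$, which does not converge strongly to $1$. By Lemma 3, $\sigma$ is not normal. ∎

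**7.** *Proof of Theorem 5.* The implication b) ⇒ a) is immediate.

a) ⇒ c). If $X$ is not reflexive, Šmulian's criterion gives decreasing nonempty closed convex sets $A_n\subset U$ with empty intersection. Take $a$ with $\|a\|>1+\theta$ and put $C_n=\overline{\operatorname{conv}}(\{a\}\cup A_n)$.

A point of $\bigcap C_n$ is a limit of points $t_na+(1-t_n)y_n$ with $y_n\in A_n$ and $0\le t_n\le1$. If a subsequence of $t_n$ had a limit less than $1$, the corresponding $y_n$ would converge to a point of $\bigcap A_n$. So $t_n\to1$ and $\bigcap C_n=\{a\}$. But $\|P(C_n)\|\le1+\theta<\|a\|$, so $P$ is not normal.

c) ⇒ b). Below, convergence of sets is in the sense of Mosco. We first record two elementary facts.

(i) *If $C_n\to C$, and $C$ meets the interior of a closed convex set $K$, then $C_n\cap K\to C\cap K$.* Indeed, each point of $C\cap\operatorname{int}K$ is a strong limit of points of $C_n\cap K$, and such points are dense in $C\cap K$. The condition on weak limits is clear.

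(ii) *For sets of $\mathcal W$ lying in one ball, $A_n\to A$ if and only if*

$$\limsup_n h(A_n,f)\le h(A,f)\le\liminf_n h(A_n,f_n)\quad\text{whenever }f_n\to f\text{ weakly in }X^*. \tag{7}$$

Suppose $A_n\to A$. The first inequality follows by taking weak limits of maximizers of $f$ on $A_n$. The second follows by approximating a maximizer of $f$ on $A$ strongly by points of $A_n$.

Conversely, suppose (7) holds. The first inequality puts all weak limits in $A$. If $x\in A$ and $\rho(x,A_n)>\gamma>0$ along a subsequence, there are unit functionals with $f_n(x)\ge h(A_n,f_n)+\gamma$ along it. Pass to a further subsequence on which $f_n\to f$ weakly, and put $f_n=f$ at the other indices. Then $\liminf_n h(A_n,f_n)\le f(x)-\gamma$, which violates the second inequality. This proves (ii).

Put $R=1+\theta$ and fix $\varepsilon>0$. For $C\in\mathcal W$ with $C\subset RU$, and for $R<r<R+1$, consider the derived sets $(rU)^\alpha_\varepsilon$ of Sec. 5. By weak compactness there is a last index $\nu=\nu(C,r)$ for which

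$$S(C,r)=C\cap(rU)^\nu_\varepsilon$$

is nonempty. We have $d(S(C,r))\le\varepsilon$, since the midpoint of two of its points at distance at least $\varepsilon$ would lie in $C\cap(rU)^{\nu+1}_\varepsilon$.

The derivation preserves inclusions and commutes with translations. Therefore

$$(r'U)^\alpha_\varepsilon+(r-r')U\subset(rU)^\alpha_\varepsilon\qquad(r'<r). \tag{8}$$

So $\nu(C,\cdot)$ is nondecreasing, and $S(C,\cdot)$ is monotone on its level sets. Let $T_\varepsilon(C)$ be the mean of $S(C,r)$ over $R<r<R+1$. Then $T_\varepsilon(C)\subset C$ and $d(T_\varepsilon(C))\le\varepsilon$.

We claim that $C_n\to C$, with all sets in $RU$, implies $T_\varepsilon(C_n)\to T_\varepsilon(C)$. For all but countably many $r$ there is $r'\in(R,r)$ with $\nu(C,r')=\nu(C,r)=\nu$. Fix such an $r$. By (8), $C$ meets the interior of $K=(rU)^\nu_\varepsilon$, so $C_n$ meets $K$ for large $n$. Also $C$ misses the weakly compact set $(rU)^{\nu+1}_\varepsilon$, and hence so does $C_n$ for large $n$. Thus $S(C_n,r)=C_n\cap K$ for large $n$, and $S(C_n,r)\to S(C,r)$ by (i). The inequalities (7) for these sets pass to the means by Fatou's lemma, because the integrands are uniformly bounded. The claim now follows from (ii).

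Put $C^{(0)}=C$ and $C^{(j)}=T_{2^{-j}}(C^{(j-1)})$. Let $P_1(C)$ be the unique common point of these sets. If $C_n\to C$, then $C_n^{(j)}\to C^{(j)}$ for every $j$. Hence $\limsup_n\|P_1(C_n)-P_1(C)\|\le2^{-j}$ for every $j\ge1$, and $P_1(C_n)\to P_1(C)$.

Finally, let $C$ be any nonempty closed convex set and let $\rho=\rho(0,C)$. Define

$$P(C)=\rho\,P_1\big((\rho^{-1}C)\cap RU\big)\quad\text{if }\rho>0,\qquad P(C)=0\quad\text{if }\rho=0 .$$

Then $P(C)\in C$ and $\|P(C)\|\le R\rho$. Every step of the construction commutes with surjective linear isometries, and the normalization makes $P$ commute with the maps $x\mapsto\lambda x$, $\lambda>0$.

Let $C_n\to C$. Strong approximation of points of $C$, together with weak compactness of balls, gives $\rho_n=\rho(0,C_n)\to\rho$. If $\rho=0$, then $\|P(C_n)\|\le R\rho_n\to0$. If $\rho>0$, then $\rho^{-1}C$ meets the interior of $RU$, and (i) gives $(\rho_n^{-1}C_n)\cap RU\to(\rho^{-1}C)\cap RU$. In both cases $P(C_n)\to P(C)$.

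A decreasing sequence of closed convex sets with nonempty intersection converges to that intersection in the sense of Mosco. Hence $P$ is normal. ∎

## CITED LITERATURE

¹ A. N. Tikhonov, Zh. Vychisl. Mat. Mat. Fiz., **6**, No. 4, 631 (1966).

² V. F. Sholokhovich, *Unstable extremal problems and geometric properties of Banach spaces*, DAN (1970); detailed account in Math. USSR-Sb., **14**, No. 3, 417 (1971).

³ S. L. Troyanski, Studia Math., **37**, 173 (1971).

⁴ G. Lancien, Rocky Mountain J. Math., **23**, No. 2, 635 (1993).

⁵ L. Antunes, V. Ferenczi, S. Grivaux, C. Rosendal, Pacific J. Math., **301**, No. 1, 31 (2019).

⁶ M. Doucha, *Invariant strictly convex renormings*, arXiv:2508.16182 (2025).

⁷ M. Edelstein, Bull. Amer. Math. Soc., **78**, 206 (1972).

⁸ M. S. Brodskii, D. P. Milman, DAN, **59**, 837 (1948).

⁹ I. Namioka, E. Asplund, Bull. Amer. Math. Soc., **73**, 443 (1967).

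¹⁰ E. Michael, Ann. of Math., **63**, 361 (1956).

¹¹ R. A. Vitale, Israel J. Math., **52**, 245 (1985).

¹² Y. Benyamini, J. Lindenstrauss, *Geometric Nonlinear Functional Analysis*, Vol. 1, Amer. Math. Soc., 2000.

¹³ R. R. Phelps, *Lectures on Choquet's Theorem*, 2nd ed., Springer, 2001.

¹⁴ M. Tsukada, J. Approx. Theory, **40**, 301 (1984).
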